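\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ThH}{\Theta_{\mathrm H}}
\newcommand{\ThB}{\Theta_{\mathrm B}}

\begin{document}
\title{Improved Data Processing Bounds for Source Coding with Decoder Side Information, with Exact Exponents for Binary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the generalized capacity that arises when the Ziv--Zakai data processing inequality, with $Q(t)=t^{1-\alpha}$, is applied to fixed-rate source codes with side information at the decoder. Reani and Merhav bounded this capacity for $1<\alpha<2$ by means of H\"older's inequality. For every binary memoryless source and every side information channel with finitely many outputs, we give a single-letter bound that holds for all $\alpha>1$ and all block lengths, and whose exponent is exact at every positive rate. For arbitrary finite alphabets and $1<\alpha<2$, we replace the H\"older constant in the scalar bound by one that is never larger and is best possible under refinement of the source alphabet. We also show that the H\"older bound is exponentially loose in the block length whenever the channel is strictly positive and its output depends on its input. As an application, for binary sources and a block errors-and-erasures distortion measure, we find the exact exponent of the gap between the optimal distortion and the cost of an erasure.
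\end{abstract}

\section{Introduction}
In the Wyner--Ziv (WZ) problem \cite{WZ}, a source is compressed for a decoder that holds correlated side information, which the encoder does not see. One route to converse bounds for codes of a given length is the generalized data processing theorem (DPT) of Ziv and Zakai \cite{ZZ}, in which a convex function $Q$ takes the place of the negative logarithm. The choice $Q(t)=t^{1-\alpha}$ leads to R\'enyi information. It was applied to joint source--channel coding in \cite{LZ} and \cite{TZI}, where the corresponding capacity was estimated for additive noise channels. Other functionals were studied in \cite{Merhav}. Non-asymptotic converses based on hypothesis testing and on linear programming appear in \cite{KV} and \cite{JK}. The correct-decoding exponent of Slepian--Wolf coding was studied in \cite{OH}, and second-order asymptotics for the WZ problem were studied recently in \cite{Zhou}.

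The closest work to ours is that of Reani and Merhav \cite{RM}, who brought the generalized DPT to scalar WZ coding. Their distortion bound depends on a generalized capacity $C^Q$, which is a maximum over all partitions of the source alphabet into $M$ cells. Their main theorem \cite[Theorem 1]{RM} avoids this search. For a source $p$, a side information channel $W$ and $1<\alpha<2$, it states that
\begin{equation}
C^Q\le M^{\alpha-1}\ThH,\qquad
\ThH=\sum_y\Big(\sum_x p(x)W(y|x)^{\frac1{2-\alpha}}\Big)^{2-\alpha}.
\label{RMbound}
\end{equation}
We know of no later improvement of (\ref{RMbound}). Its proof treats each value of $y$ separately, so the bound remains true when the encoder is given the side information. It therefore cannot measure what the encoder loses by not having it.

In this paper, we obtain bounds that use the fact that one partition must serve all values of $y$. The results are as follows.
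\begin{enumerate}
\item For a binary source with any finite side information channel, we bound the generalized capacity for all $\alpha>1$, all $M$ and all block lengths $n$. The bound has the exact exponent at every positive rate (Theorem \ref{binary}). For $1<\alpha<2$, it identifies the smallest constant that can replace $\ThH$ at all block lengths, as a maximum over one real parameter.
\item For arbitrary finite alphabets and $1<\alpha<2$, we give a scalar bound with a constant $\Theta_1\le\ThH$, which is attained in the limit of finely split source letters and large $M$ (Theorem \ref{scalar}). For every strictly positive channel whose output depends on its input, the inequality is strict and (\ref{RMbound}) is loose by a factor exponential in $n$ (Theorem \ref{gap}).
\item For binary sources and a block errors-and-erasures distortion measure, the resulting distortion bound is exponentially tight (Corollary \ref{erasure}). For a uniform source and a binary symmetric channel, at positive rates below the conditional entropy and for long blocks, it exceeds the distortion \emph{achieved} by an encoder that sees the side information. In this case it improves on every converse that remains valid for such encoders.
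\end{enumerate}
We also find the optimal constant for uniform sources with $K$-ary symmetric channels and for Gaussian pairs. The binary formula does not extend to all ternary sources, and a formula for general alphabets would yield the Shannon capacity of every vertex-transitive graph (Proposition \ref{limits}).

The main tool is an inequality for positive semidefinite Markov kernels. It is a special case of the maximum diversity theorem of Leinster and Meckes \cite{Leinster,LM}, and is related to the Caro--Wei bound on the independence number \cite{AS}. Our contribution is to find a change of measure under which the generalized capacity is controlled by such a kernel. For binary sources, the kernel is built by a weighted version of a known construction from majorization theory \cite{CW,BHP}. Markov smoothing of the channel output was used for converses, in a different way, in \cite{LHV}.

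Section 2 sets up the problem. Binary sources are treated in Subsection 2.1 and general sources in Subsection 2.2. Section 3 contains the examples and the distortion bounds, and Section 4 lists open questions.

\section{Problem Formulation and Results}
Random variables are written in capital letters and their values in lower case. Logarithms are natural. The source has a distribution $p>0$ on an alphabet $\cX$ of size $K$. The side information is the output of a memoryless channel $W$ with a finite output alphabet $\cY$, every letter of which has positive probability. We write $P(x,y)=p(x)W(y|x)$. For blocks of length $n$ we keep the letters $x,y$, and denote product extensions by $p^n$, $W^n$ and so on. Sums over pairs $(x,y)$ run over those with $W^n(y|x)>0$. Throughout,
\[
s=\alpha-1>0,\qquad Q(t)=t^{-s}.
\]

An encoder is a map $f:\cX^n\to\{1,\dots,M\}$, with output $Z=f(X)$ and cells $A_z=f^{-1}(z)$, some of which may be empty. The decoder forms $\hat X$ from $(Y,Z)$, and the distortion is $D=\E\rho(X,\hat X)$. A block code is thus a scalar code on the alphabet $\cX^n$. The generalized mutual information is $I^Q(X;U)=\E\,Q\big(P_U(U)/P_{U|X}(U|X)\big)$, and the generalized capacity is
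\[
C_n(M)=\max_f I^Q(X;Y,Z).
\]
The quantity $C^Q$ in (\ref{RMbound}) is $C_1(M)$. Let $R^Q(D)$ be the minimum of $I^Q(X;\hat X)$ subject to $\E\rho\le D$. The generalized DPT gives $R^Q(D)\le C_n(M)$ for every code \cite{ZZ,RM}, so an upper bound on $C_n(M)$ gives a lower bound on $D$.

It is convenient to work with posterior probabilities. For a nonnegative measure $\mu$ on $\cX^n$, let
\[
\pi_\mu(x|y)=\frac{\mu(x)W^n(y|x)}{\sum_{x'}\mu(x')W^n(y|x')},
\]
with $0/0=0$. The posterior probability that the decoder assigns to the true block is
\begin{equation}
\xi_f(x,y)=\Pr\{X=x\mid Y=y,Z=f(x)\}=\sum_{z=1}^M\pi_{\mu_z}(x|y),\qquad \mu_z=p^n1_{A_z}.
\label{xi}
\end{equation}
For a weight $w:\cX\to(0,\infty)$, a number $t\ge0$ and a single-letter backward channel $\pi(x|y)$, define
\begin{align*}
S_{w,t}(f)&=\sum_{x,y}w^n(x)W^n(y|x)\,\xi_f(x,y)^t,\\
\Phi_{w,t}(\pi)&=\sum_{x,y}w(x)W(y|x)\,\pi(x|y)^t,\\
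G_w(t)&=\sup_{q}\Phi_{w,t}(\pi_q),
\end{align*}
where $q$ ranges over the positive distributions on $\cX$. By Bayes' rule,
\begin{equation}
I^Q(X;Y,Z)=S_{p^{1-s},s}(f).
\label{IQ}
\end{equation}

For $0<s<1$, put $\beta=1/(1-s)$. We shall compare three constants:
\begin{equation}
\ThH=\max_\pi\Phi_{p^{1-s},s}(\pi),\qquad
\ThB=G_{p^{1-s}}(s),\qquad
\Theta_\infty=\sup_{n,M}\Big(\frac{C_n(M)}{M^s}\Big)^{1/n}.
\label{constants}
\end{equation}
The first is Arimoto's variational form \cite{Arimoto} of the constant in (\ref{RMbound}). By H\"older's inequality, its maximum is attained at $\pi^*(x|y)\propto p(x)W(y|x)^\beta$. The second restricts the same maximization to Bayes posteriors. The third is the smallest $\Theta$ such that $C_n(M)\le M^s\Theta^n$ for all $n$ and $M$.

Since $\sum_x\xi_f(x,y)\le M$ for each $y$, H\"older's inequality gives $C_n(M)\le M^s\ThH^n$. This is (\ref{RMbound}) for blocks, and the argument is unchanged if $f$ depends on $y$. In the other direction, let $f$ send the type of $x$. Both $p^n$ and $q^n$ are constant on each cell, so $\xi_f(x,y)\ge\pi_q^n(x|y)$ for every $q$, and
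\begin{equation}
I^Q(X;Y,Z)\ge\ThB^n.
\label{typeenc}
\end{equation}
The number of types is polynomial in $n$. Hence
\begin{equation}
\ThB\le\Theta_\infty\le\ThH.
\label{chain}
\end{equation}

Let $\nu$ be a positive distribution on a finite set. We call a stochastic matrix $T$ a \emph{smoothing kernel} for $\nu$ if the operator $Tg(y)=\sum_{y'}T(y,y')g(y')$ is self-adjoint and positive semidefinite on $L^2(\nu)$. In that case $T^{\otimes n}$ is a smoothing kernel for $\nu^n$.

\begin{lemma}\label{smooth}
If $T$ is a smoothing kernel for $\nu$, then every function $g\ge0$ satisfies
\[
\sum_{y:\,g(y)>0}\nu(y)\frac{g(y)}{Tg(y)}\le1.
\]
\end{lemma}
This follows from \cite[Theorem 6.1]{LM}, applied to the similarity matrix $T(y,y')/\nu(y')$. Appendix A contains a short direct proof. The next lemma turns it into a bound on the generalized capacity. Its hypothesis concerns one letter, while its conclusion holds for all block lengths.

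\begin{lemma}\label{criterion}
Fix a weight $w$, a number $0<t\le1$ and a distribution $q>0$. Let
\[
V(x,y)=\frac{w(x)W(y|x)\pi_q(x|y)^t}{\Phi_{w,t}(\pi_q)},
\]
and let $\nu$ be the $Y$-marginal of $V$. Suppose that some smoothing kernel $T$ for $\nu$ satisfies
\begin{equation}
\sum_{y'}T(y,y')V(x|y')=\pi_q(x|y)\qquad\text{for all }x\in\cX,\ y\in\cY.
\label{match}
\end{equation}
Then $G_w(t)=\Phi_{w,t}(\pi_q)$, and for all $n$, $M$ and $f$,
\begin{equation}
S_{w,t}(f)\le M^tG_w(t)^n.
\label{core}
\end{equation}
\end{lemma}
\begin{proof}
Given a nonnegative measure $\mu$ on $\cX^n$, let $h=\mu/q^n$ and $g(y)=\sum_xV^n(x|y)h(x)$. By (\ref{match}), $T^{\otimes n}g(y)=\sum_x\pi_q^n(x|y)h(x)$. Consequently, on the support of $V^n$,
\[
\frac{\pi_\mu(x|y)}{\pi_q^n(x|y)}=\frac{h(x)}{T^{\otimes n}g(y)}.
\]
Taking the expectation under $V^n$ and applying Lemma \ref{smooth}, we get
\begin{equation}
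\E_{V^n}\frac{\pi_\mu(X|Y)}{\pi_q^n(X|Y)}=\sum_{y:\,g(y)>0}\nu^n(y)\frac{g(y)}{T^{\otimes n}g(y)}\le1.
\label{onecell}
\end{equation}
By (\ref{xi}), it follows that $\E_{V^n}[\xi_f/\pi_q^n]\le M$. Jensen's inequality now gives
\[
S_{w,t}(f)=\Phi_{w,t}(\pi_q)^n\,\E_{V^n}\big[(\xi_f/\pi_q^n)^t\big]\le M^t\Phi_{w,t}(\pi_q)^n.
\]
In the same way, (\ref{onecell}) with $n=1$ gives $\Phi_{w,t}(\pi_\mu)\le\Phi_{w,t}(\pi_q)$ for every $\mu$. Thus $G_w(t)=\Phi_{w,t}(\pi_q)$.
\end{proof}

\subsection{The generalized capacity for binary sources}
For a binary source, the hypothesis of Lemma \ref{criterion} can be met without any symmetry.

\begin{lemma}\label{kernel}
Let $K=2$. For every channel $W$, every weight $w$ and every $0<t<1$, there are a distribution $q>0$ and a smoothing kernel $T$ for which (\ref{match}) holds.
\end{lemma}
Appendix B gives the construction. To show that the resulting bound is tight, define
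\[
\Lambda_{w,\tau}(R)=\min_{0\le t\le\tau}\{tR+\log G_w(t)\},\qquad 0<\tau\le1.
\]
The minimum is attained because $G_w$ is lower semicontinuous.

\begin{lemma}\label{direct}
For every finite source and channel, every weight $w$, every $R>0$ and every $0<\tau\le1$,
\begin{align}
\liminf_{n\to\infty}\frac1n\log\max_f S_{w,\tau}(f)&\ge\Lambda_{w,\tau}(R),\label{dir1}\\
\liminf_{n\to\infty}\frac1n\log\max_f\sum_{x,y}w^n(x)W^n(y|x)1\{\xi_f(x,y)\ge\tfrac34\}&\ge\Lambda_{w,1}(R),\label{dir2}
\end{align}
where the maxima are over encoders with $M=\lceil e^{nR}\rceil$.
\end{lemma}
The proof, in Appendix C, uses the standard technique of random binning within type classes \cite{CK}. We can now state the main result.

\begin{theorem}\label{binary}
Let the source be binary, let $W$ be any channel with finitely many outputs, and let $\alpha>1$. Put $w=p^{1-s}$ and $\tau=\min\{s,1\}$. Then for all $n$ and $M$,
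\begin{equation}
C_n(M)\le\min_{0\le t\le\tau}M^tG_w(t)^n,
\label{main}
\end{equation}
and for every $R>0$,
\begin{equation}
\lim_{n\to\infty}\frac1n\log C_n(\lceil e^{nR}\rceil)=\Lambda_{w,\tau}(R).
\label{exponent}
\end{equation}
If $1<\alpha<2$, then $\Theta_\infty=\ThB$, and $\ThB^n\le C_n(n+1)\le(n+1)^s\ThB^n$ for all $n$.
\end{theorem}
\begin{proof}
By Lemmas \ref{criterion} and \ref{kernel}, inequality (\ref{core}) holds for every weight and every $0<t<1$. It is trivial for $t=0$. It also holds for $t=1$, because $u^t\to u$ uniformly on $[0,1]$ as $t\to1$, and hence $G_w(t)\to G_w(1)$. Since $\xi_f\le1$, we have $S_{w,s}(f)\le S_{w,t}(f)$ for $t\le\tau$. Together with (\ref{IQ}), this proves (\ref{main}) and the upper bound in (\ref{exponent}).

For $s\le1$, the lower bound in (\ref{exponent}) is (\ref{dir1}). For $s>1$, it follows from (\ref{dir2}) and $\xi_f^s\ge(3/4)^s1\{\xi_f\ge3/4\}$. The last assertion follows from (\ref{main}) with $t=s$ and from (\ref{typeenc}), since there are $n+1$ binary types.
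\end{proof}

\subsection{The generalized capacity for general sources}
In this subsection $K$ is arbitrary and $1<\alpha<2$. For a nonnegative measure $\mu$ on $\cX$, let
\[
F(\mu)=\sum_y\frac{\sum_x\mu(x)W(y|x)^\alpha}{\big(\sum_x\mu(x)W(y|x)\big)^s},
\]
and let $F_n$ be the same functional for $W^n$. The function $F$ is continuous and homogeneous of degree $1-s$. It is also subadditive, since adding a measure increases the denominators. For a scalar code, $I^Q(X;Y,Z)=\sum_zF(\mu_z)$. Define
\[
\Theta_1=\sup\Big(\sum_j\lambda_jF(q_j)^\beta\Big)^{1/\beta},
\]
where the supremum is over all representations $p=\sum_j\lambda_jq_j$ of $p$ as a finite mixture of distributions. Thus $\Theta_1^\beta$ is the upper concave envelope of $F^\beta$ at $p$. The following lemma, proved in Appendix D, shows that block codes can imitate a fractional partition of the alphabet.

\begin{lemma}\label{fractional}
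If $\mu_1,\dots,\mu_J$ are nonnegative measures with sum $p$, then $\sum_jF(\mu_j)\le J^s\Theta_\infty$.
\end{lemma}

By the \emph{$L$-fold refinement} of the source we mean the source in which each letter $x$ is replaced by $L$ letters of probability $p(x)/L$, all with transition probabilities $W(\cdot|x)$. Denote its scalar generalized capacity by $C_1^{(L)}(M)$. Refinement changes neither $\ThH$ nor $\Theta_1$. For the latter, note that $F$ depends only on the total mass of the copies of each letter.

\begin{theorem}\label{scalar}
For every finite source and channel, every $1<\alpha<2$ and every $M$,
\[
C^Q=C_1(M)\le M^s\Theta_1,\qquad\text{and}\qquad\Theta_1\le\Theta_\infty\le\ThH.
\]
The constant $\Theta_1$ is the smallest one that is valid for all $M$ and all refinements:
\[
\lim_{M\to\infty}\lim_{L\to\infty}M^{-s}C_1^{(L)}(M)=\Theta_1.
\]
\end{theorem}
\begin{proof}
Let $\bar C(M)$ be the maximum of $\sum_{z=1}^MF(\mu_z)$ over all nonnegative measures with sum $p$. Restricting each $\mu_z(x)$ to multiples of $p(x)/L$ gives $C_1^{(L)}(M)$. Hence $C_1^{(L)}(M)\le\bar C(M)$, and by continuity $C_1^{(L)}(M)\to\bar C(M)$ as $L\to\infty$. Write $\mu_z=\lambda_zq_z$, where $q_z$ is a distribution. H\"older's inequality, applied to the sum over $z$, gives
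\[
\sum_zF(\mu_z)=\sum_z\lambda_z^{1-s}F(q_z)\le M^s\Big(\sum_z\lambda_zF(q_z)^\beta\Big)^{1/\beta}\le M^s\Theta_1.
\]
Conversely, take any representation $p=\sum_j\lambda_jq_j$ with positive weights. Let $m_j$ be proportional to $\lambda_jF(q_j)^\beta$, with $\sum_jm_j=1$. For large $M$, divide $\lambda_jq_j$ into $\lfloor m_jM\rfloor$ equal measures. Then
\[
\liminf_{M\to\infty}M^{-s}\bar C(M)\ge\sum_jm_j^s\lambda_j^{1-s}F(q_j)=\Big(\sum_j\lambda_jF(q_j)^\beta\Big)^{1/\beta}.
\]
Therefore $M^{-s}\bar C(M)\to\Theta_1$. Lemma \ref{fractional} now gives $\Theta_1\le\Theta_\infty$, and (\ref{chain}) completes the proof.
\end{proof}

Even when (\ref{match}) cannot be satisfied, a kernel that mixes just two outputs is enough to improve the exponent of (\ref{RMbound}).

\begin{theorem}\label{gap}
Let $1<\alpha<2$. Suppose that for some outputs $y_1,y_2$, the vectors $W(y_1|\cdot)$ and $W(y_2|\cdot)$ have the same support and are not proportional. Then $\Theta_\infty<\ThH$. In particular, this holds whenever $W$ is strictly positive and $X,Y$ are dependent.
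\end{theorem}
\begin{proof}
Let $V(x,y)=p(x)^{1-s}W(y|x)\pi^*(x|y)^s/\ThH$, with $Y$-marginal $\nu$. The form of $\pi^*$ gives $V(x,y)=\nu(y)\pi^*(x|y)$. Set $T(y_1,y_2)=\eta/\nu(y_1)$ and $T(y_2,y_1)=\eta/\nu(y_2)$, and put the remaining mass of each row on the diagonal. For $0<\eta\le\frac12\min_y\nu(y)$ this is a smoothing kernel for $\nu$. Let
\[
\tilde V(x,y)=\nu(y)\sum_{y'}T(y,y')\pi^*(x|y').
\]
The distributions $P$, $V$ and $\tilde V$ have the same support. On it, $\log(V/P)$ equals $s\log\pi^*(x|y)$ plus a function of $x$ and a function of $y$. Writing $\pi_i=\pi^*(\cdot|y_i)$ and $\KL$ for relative entropy, we obtain
\[
\frac{d}{d\eta}\KL(\tilde V\|P)\Big|_{\eta=0}=-s\sum_{x:\,\pi_1(x)>0}\big(\pi_1(x)-\pi_2(x)\big)\log\frac{\pi_1(x)}{\pi_2(x)}<0.
\]
We may therefore fix $\eta$ and $d'$ such that $\KL(\tilde V\|P)<d'<d$, where $d=\KL(V\|P)$.

By the Chernoff bound, the set $\tilde B=\{\tilde V^n>e^{nd'}P^n\}$ satisfies $\tilde V^n(\tilde B)\le e^{-nc}$ for some $c>0$. Choose $\delta>0$ with $3\delta\le d-d'$ and $8\delta\le c$. The set $B=\{|\log(V^n/P^n)-nd|>n\delta\}$ has exponentially small $V^n$-probability.

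Fix an encoder. Let $u,v,k$ be the distributions of $(Y,Z)$ under $P^n,V^n,\tilde V^n$, respectively. Let $v_B$ and $k_{\tilde B}$ be the contributions of $B$ to $v$ and of $\tilde B$ to $k$. Then, pointwise,
\begin{equation}
v\le e^{n(d+\delta)}u+v_B,\qquad k\le e^{nd'}u+k_{\tilde B}.
\label{pointwise}
\end{equation}
For each $z$ we have $k(\cdot,z)/\nu^n=T^{\otimes n}[v(\cdot,z)/\nu^n]$. Lemma \ref{smooth} thus gives $\E_{V^n}[\nu^n(Y)/k(Y,Z)]\le M$. By Markov's inequality, the four relations
\[
(X,Y)\notin B,\qquad v_B\le v/2,\qquad k_{\tilde B}\le e^{-nc/2}v,\qquad \nu^n\le Me^{n\delta}k
\]
hold outside an event of $V^n$-probability at most $\varepsilon_n=3V^n(B)+e^{-nc/2}+e^{-n\delta}$. When they hold, (\ref{pointwise}) gives first $v\le2e^{n(d+\delta)}u$ and then $k\le3e^{n(d-3\delta)}u$. In that case the random variable
\[
\zeta=\frac{\xi_f(X,Y)}{M(\pi^*)^n(X|Y)}=\frac{P^n}{V^n}\cdot\frac{\nu^n}{Mk}\cdot\frac ku
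\]
is at most $3e^{-n\delta}$. Also $\E_{V^n}\zeta\le1$, because $\sum_x\xi_f(x,y)\le M$. Applying H\"older's inequality on the exceptional event, we get
\[
\frac{I^Q(X;Y,Z)}{M^s\ThH^n}=\E_{V^n}\zeta^s\le(3e^{-n\delta})^s+\varepsilon_n^{1-s}\le ae^{-nb},
\]
where $a,b>0$ do not depend on $n$, $M$ or $f$. Product encoders show that $C_{mn}(M^m)\ge C_n(M)^m$. Letting $m\to\infty$ removes the factor $a$, so $\Theta_\infty\le e^{-b}\ThH$.

For the last assertion, note that if all the vectors $W(y|\cdot)$ are proportional, then $W(y|x)$ does not depend on $x$.
\end{proof}

The next result shows that Theorem \ref{binary} needs a restriction on the source. Recall that the Shannon capacity $c(\mathsf G)$ of a graph is the supremum, over $n$, of the $n$th root of the independence number of its $n$th strong power \cite{Shannon}.

\begin{proposition}\label{limits}
Let $1<\alpha<2$.
\begin{enumerate}
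\item[(a)] There is a ternary source and channel with $\Theta_\infty>\ThB$.
\item[(b)] For every vertex-transitive graph $\mathsf G$ of degree $d-1$, there is an explicit sequence of channels $W_N$, with uniform sources, such that
\[
\lim_{N\to\infty}N^{\alpha s/4-s}\,\Theta_\infty(W_N)=\big(d\,c(\mathsf G)\big)^s.
\]
\end{enumerate}
\end{proposition}
Both parts are proved in Appendix E.

\section{Applications}
We first apply Lemma \ref{criterion} to two families of non-binary sources, and then derive distortion bounds.

\subsubsection*{Example 1}
Let the source be uniform on $K$ letters. Let $W(x|x)=a$ and $W(y|x)=\epsilon$ for $y\ne x$, where $a>\epsilon>0$ and $a+(K-1)\epsilon=1$. Take $w$ constant, $q$ uniform and $0<t\le1$. Then $\nu$ is uniform. Both $\pi_q(x|y)$ and $V(x|y)$ are mixtures of the identity and the uniform distribution, and the weights of the identity are, respectively,
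\[
\lambda_0=a-\epsilon\qquad\text{and}\qquad\lambda_t=\frac{a^{1+t}-\epsilon^{1+t}}{a^{1+t}+(K-1)\epsilon^{1+t}}>\lambda_0.
\]
Let $T$ keep its input with probability $\lambda_0/\lambda_t$ and otherwise draw a uniform letter. This is a smoothing kernel, and it satisfies (\ref{match}). Hence (\ref{main}) and (\ref{exponent}) hold for this source too, by the same proof, with $G_{p^{1-s}}(t)=K^s[a^{1+t}+(K-1)\epsilon^{1+t}]$. In particular, for $1<\alpha\le2$ and all $n$ and $M$,
\begin{equation}
C_n(M)\le M^s\big(K^s[a^\alpha+(K-1)\epsilon^\alpha]\big)^n.
\label{symmetric}
\end{equation}
The right-hand side is $M^sI^Q(X;Y)$, so equality holds at $M=1$. In terms of the R\'enyi information $I_\alpha=s^{-1}\log I^Q$, inequality (\ref{symmetric}) is the chain rule
\[
I_\alpha(X;Y,Z)\le I_\alpha(X;Y)+\log M.
\]
For $K=4$, $a=0.7$ and $\alpha=3/2$, we get $\Theta_\infty\approx1.361$, while $\ThH\approx1.442$.

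For $n=1$, \cite[Example 1]{RM} gives a separate bound for this channel, which is exact when $M$ divides $K$. It rests on the fact that only the size of a cell matters, which is no longer true for $n\ge2$.

\subsubsection*{Example 2}
Let $X$ be $\mathcal N(0,\sigma^2)$, let $Y-X$ be $\mathcal N(0,1)$ and independent of $X$, and let $1<\alpha<2$. Encoders are now measurable maps, and densities and integrals replace probabilities and sums. The H\"older constant is $\ThH=(1+\beta\sigma^2)^{s/2}$. Let $c$ be the root in $(0,1)$ of
\begin{equation}
\frac{1-s}{\sigma^2}(c+\alpha c^2)+s(1-c)^2+c^2=1.
\label{quad}
\end{equation}
It exists and is unique because the left-hand side is convex, is less than $1$ at $c=0$, and exceeds $1$ at $c=1$. Put
\[
A=\frac{1-s}{\sigma^2}+1+\frac sc,\qquad B=1+sc,\qquad
\Delta=AB-\alpha^2=\frac{(1-s)B}{\sigma^2}+\frac{s(1-c)^2}{c}.
\]
We claim that
\begin{equation}
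\Theta_\infty=\big(\sigma^{2(1-s)}c^s\Delta\big)^{-1/2}.
\label{gauss}
\end{equation}

Take $w=p^{1-s}$, $t=s$ and $q=\mathcal N(0,c/(1-c))$, so that $\pi_q(\cdot|y)=\mathcal N(cy,c)$. Then $V$ is proportional to $\exp\{-(Ax^2-2\alpha xy+By^2)/2\}$, and $\Phi_{w,s}(\pi_q)$ is the right-hand side of (\ref{gauss}). Under $V$, the variances of $X$ and $Y$ are $B/\Delta$ and $A/\Delta$, and $V(\cdot|y)=\mathcal N(\alpha y/A,1/A)$. Equation (\ref{quad}) is equivalent to $B=c^2A+c\Delta$. It follows that
\[
(\alpha-cA)(c+B)=\alpha(c+B)-(B+c\alpha^2)=s(1-c)>0,
\]
so $\theta=cA/\alpha$ lies in $(0,1)$.

The Ornstein--Uhlenbeck kernel $T(y,\cdot)=\mathcal N(\theta y,(1-\theta^2)A/\Delta)$ is self-adjoint and positive semidefinite on $L^2(\nu)$. The left-hand side of (\ref{match}) is a Gaussian density with mean $cy$. Since $T$ preserves $\nu$, the variance of this density is $B/\Delta-c^2A/\Delta=c$. Thus (\ref{match}) holds. The proofs of Lemmas \ref{smooth} and \ref{criterion} apply with integrals, as noted in Appendix A, and give the upper bound in (\ref{gauss}).

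For the lower bound, use the $n^2$ cells $\{j-1\le\|x\|^2<j\}$, $1\le j\le n^2$, and one more cell for the rest of the space. On each shell, $q^n/p^n$ varies by at most a factor $\kappa$ that does not depend on $n$. Hence $\xi_f\ge\pi_q^n/\kappa$ on the shells, and
\[
C_n(n^2+1)\ge\kappa^{-s}\,\Phi_{w,s}(\pi_q)^n\,V^n\{\|X\|^2<n^2\}.
\]
The last factor tends to $1$, which proves (\ref{gauss}). For $\sigma^2=1$ and $\alpha=3/2$, we get $\Theta_\infty\approx1.284$, while $\ThH\approx1.316$.

\subsubsection*{Large alphabets}
We now regard a block as one letter of the alphabet $\cX^n$, and allow the decoder to declare an erasure, as in \cite{Forney}. The distortion is $0$ for a correct block, $1$ for an erasure and $2$ for a wrong block. Let $D_n(M)$ be the least distortion of a WZ code with $M$ messages. A decoder that always erases achieves distortion $1$.

\begin{corollary}\label{erasure}
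For a binary source with any finite channel, and for the source and channel of Example 1,
\[
D_n(M)\ge1-\min_{0\le t\le1}M^tG_p(t)^n\qquad\text{for all }n\text{ and }M.
\]
Moreover, for every $R>0$,
\[
\lim_{n\to\infty}\frac1n\log\big[1-D_n(\lceil e^{nR}\rceil)\big]=\Lambda_{p,1}(R).
\]
\end{corollary}
\begin{proof}
Fix an encoder, and let $m=\max_x\Pr\{X=x|Y,Z\}$. The best decoder attains $1-D=\E(2m-1)^+$. We have $(2m-1)^+\le m^2\le\sum_x\Pr\{X=x|Y,Z\}^2$, and the expectation of the last sum is $S_{p,1}(f)$. Also $m\ge\xi_f(X,Y)$. Therefore, for $0\le t\le1$,
\[
\tfrac12\Pr\{\xi_f\ge\tfrac34\}\le1-D\le S_{p,1}(f)\le S_{p,t}(f).
\]
It remains to apply (\ref{core}) and (\ref{dir2}) with $w=p$.
\end{proof}

Consider a uniform binary source and a binary symmetric channel with crossover probability $0<\epsilon<1/2$. Let $H_r$ be the R\'enyi entropy of order $r$ of $(\epsilon,1-\epsilon)$, and let $0<R<H_1$. Here $G_p(t)=e^{-tH_{1+t}}$, so $1-D_n(\lceil e^{nR}\rceil)$ decays with the exact exponent
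\begin{equation}
\max_{0\le t\le1}t(H_{1+t}-R).
\label{bsc}
\end{equation}

We compare this with an encoder that sees $Y$. Let $\delta\in(0,\epsilon)$ have binary entropy $R$. The encoder describes the noise pattern when its weight is $\lfloor n\delta\rfloor$, and otherwise tells the decoder to erase. For large $n$ this takes at most $e^{nR}$ messages, and $1-D$ decays with exponent $\KL(\delta\|\epsilon)$. Define $t\in(0,1)$ by $\delta/(1-\delta)=(\epsilon/(1-\epsilon))^{1/(1-t)}$. Substitution gives
\[
\KL(\delta\|\epsilon)=t(H_{1/(1-t)}-R)<t(H_{1+t}-R),
\]
because $1/(1-t)>1+t$ and $H_r$ is strictly decreasing in $r$. This exponent is smaller than (\ref{bsc}). For all large $n$, our lower bound thus exceeds a distortion that an informed encoder achieves. No converse that is valid for informed encoders, including (\ref{RMbound}), can do so.

The erasure option matters in this comparison. For ordinary Hamming distortion, the probability of correct decoding is at most the expected posterior mass, given $Y$, of the $M$ most likely letters. We do not claim an improvement on that elementary bound.

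\section{Future Directions}
Proposition \ref{limits} suggests that a formula for $\Theta_\infty$ for all finite alphabets will be hard to find. A more accessible goal is to characterize the sources for which $\Theta_\infty=\ThB$. Lemma \ref{criterion} gives a sufficient condition, and we do not know whether it is necessary. For the remaining sources, one may look for a computable bound that plays the role of the Lov\'asz number \cite{Lovasz}. It would also be useful to determine the polynomial factors in Theorem \ref{binary}, and to extend the smoothing argument to other convex functions $Q$.

\section*{Appendix A - Proof of Lemma \ref{smooth}}
\begin{proof}
Let $k(y,y')=\nu(y)T(y,y')$. This matrix is symmetric and positive semidefinite and has no zero row, so its diagonal is positive. Thus $Tg>0$ on $B=\{g>0\}$. Put $h=g/Tg$ on $B$ and $h=0$ elsewhere. By the arithmetic--geometric mean inequality and the symmetry of $k$,
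\begin{align*}
\langle h,Th\rangle_\nu
&\le\sum_{y,y'\in B}k(y,y')g(y)g(y')\cdot\frac12\Big[\frac1{(Tg(y))^2}+\frac1{(Tg(y'))^2}\Big]\\
&=\sum_{y,y'\in B}\frac{k(y,y')g(y)g(y')}{(Tg(y))^2}\le\sum_{y\in B}\nu(y)\frac{g(y)}{Tg(y)}=\E_\nu h.
\end{align*}
Write $m=\E_\nu h$. Since $T1=1$ and $T$ is self-adjoint and positive semidefinite,
\[
\langle h,Th\rangle_\nu=m^2+\langle h-m,T(h-m)\rangle_\nu\ge m^2.
\]
Hence $m^2\le m$, and so $m\le1$.
\end{proof}
In Example 2, for a cell of positive probability, $T^{\otimes n}g$ is a ratio of two output densities, and is finite and positive. The same computation applies with $B$ replaced by $\{0<g\le N\,T^{\otimes n}g\}$, which makes $h$ bounded. Monotone convergence as $N\to\infty$ then gives the lemma.

\section*{Appendix B - Proof of Lemma \ref{kernel}}
\begin{proof}
Let $\cX=\{0,1\}$ and $\psi(u)=1/(1+e^{-u})$, and put
\[
\ell(y)=\log\frac{W(y|1)}{W(y|0)}\in[-\infty,\infty],\qquad a=\log\frac{q(1)}{q(0)},\qquad b=\log\frac{w(1)}{w(0)}.
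\]
The two posteriors in (\ref{match}) are
\[
r(y)=\pi_q(1|y)=\psi(\ell(y)+a),\qquad v(y)=V(1|y)=\psi\big((1+t)\ell(y)+ta+b\big).
\]
They are equal when $\ell(y)$ is infinite. Otherwise, $v(y)-r(y)$ has the sign of $t\ell(y)+b-(1-t)a$. The sum $\sum_y\nu(y)(v(y)-r(y))$ is continuous in $a$. Since $t<1$, it is nonnegative for very negative $a$ and nonpositive for very large $a$. Fix $a$, and with it $q$, so that this sum is zero.

Group the outputs into classes $1,\dots,m$ of equal $\ell$, in increasing order. Let $\nu_j$ be the mass of class $j$, and let $r_j,v_j$ be the values of $r,v$ on it. Then $r_1<\dots<r_m$. The numbers $\nu_j(r_j-v_j)$ are first nonnegative and then nonpositive, and their sum is zero. Their partial sums $\Sigma_j=\sum_{i\le j}\nu_i(r_i-v_i)$ are therefore nonnegative, with $\Sigma_0=\Sigma_m=0$. Put $c_0=c_m=0$ and $c_j=\Sigma_j/(r_{j+1}-r_j)\ge0$ for $1\le j<m$. Define
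\[
(\mathcal Lg)_j=\frac{c_{j-1}(g_j-g_{j-1})+c_j(g_j-g_{j+1})}{\nu_j}.
\]
Then $\langle g,\mathcal Lh\rangle_\nu=\sum_jc_j(g_{j+1}-g_j)(h_{j+1}-h_j)$, so $\mathcal L$ is self-adjoint and positive semidefinite. Also $\mathcal L1=0$, and
\[
(\mathcal Lr)_j=(\Sigma_{j-1}-\Sigma_j)/\nu_j=v_j-r_j.
\]

Let $T_0=(I+\mathcal L)^{-1}$. This operator is self-adjoint and positive definite, and it satisfies $T_01=1$ and $T_0v=r$. To see that its entries are nonnegative, suppose that $(I+\mathcal L)g\ge0$, and let $j$ minimize $g_j$. Then $(\mathcal Lg)_j\le0$, so $g_j\ge0$.

Finally, for $y$ in class $j$ and $y'$ in class $j'$, set $T(y,y')=T_0(j,j')\nu(y')/\nu_{j'}$. This kernel averages over each class and then applies $T_0$, so it is a smoothing kernel for $\nu$. It satisfies $Tv=r$ and $T(1-v)=1-r$, which is (\ref{match}).
\end{proof}

\section*{Appendix C - Proof of Lemma \ref{direct}}
\renewcommand{\theequation}{C.\arabic{equation}}
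\setcounter{equation}{0}
\begin{proof}
Fix $\varepsilon>0$. For each $t\in[0,\tau]$, some $q$ satisfies $tR+\log\Phi_{w,t}(\pi_q)>\Lambda_{w,\tau}(R)-\varepsilon$. By continuity and compactness, finitely many distributions $q_1,\dots,q_J$ suffice for all $t$. Each $\log\Phi_{w,t}(\pi_{q_j})$ is convex in $t$. The minimax theorem therefore gives a probability vector $\lambda$ such that
\begin{equation}
\min_{0\le t\le\tau}\Big\{tR+\sum_j\lambda_j\log\Phi_{w,t}(\pi_{q_j})\Big\}\ge\Lambda_{w,\tau}(R)-\varepsilon.
\label{mix}
\end{equation}

Divide the block into $J$ segments of lengths $\lambda_jn+O(1)$. Let $\pi(x|y)$ be the product posterior that uses $\pi_{q_j}$ in segment $j$. For large $n$, let $L=\lfloor(e^{nR}-1)/(n+1)^{JK}\rfloor\ge1$, and define
\[
\Sigma_n=\sum_{x,y}w^n(x)W^n(y|x)\min\{1,L\pi(x|y)\}^\tau.
\]
Group the terms by the joint types $U_1,\dots,U_J$ of the segments. Since $\min\{1,u\}^\tau=\min_{0\le t\le\tau}u^t$, the method of types \cite{CK} gives
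\[
\lim_{n\to\infty}\frac1n\log\Sigma_n=\max_{U_1,\dots,U_J}\min_{0\le t\le\tau}\Big\{tR+\sum_j\lambda_j\,\E_{U_j}\log\frac{w(X)W(Y|X)\pi_{q_j}(X|Y)^t}{U_j(X,Y)}\Big\},
\]
where each $U_j$ is a distribution on the support of $P$. The expression in braces is concave in $(U_j)$ and affine in $t$. Exchanging the maximum and the minimum shows that the limit is the left-hand side of (\ref{mix}).

We now draw a random encoder, with a parameter $0<\gamma\le1$. Independently for each $x$, keep $x$ with probability $\gamma$ and give it a uniform label from $\{1,\dots,L\}$. A kept block is encoded by its label and the types of its segments. All other blocks share one further message. At most $e^{nR}$ messages are used.

Let $\mathcal T(x)$ be the set of blocks with the same segment types as $x$. Both $p^n$ and the product prior that defines $\pi$ are constant on $\mathcal T(x)$. Therefore
\begin{equation}
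\E\Big[\frac1{\xi_f(x,y)}-1\,\Big|\,x\text{ is kept}\Big]\le\frac\gamma L\sum_{x'\in\mathcal T(x)}\frac{W^n(y|x')}{W^n(y|x)}\le\frac{\gamma}{L\pi(x|y)}.
\label{interf}
\end{equation}
With $\gamma=1$, Jensen's inequality gives
\[
\E\,\xi_f(x,y)^\tau\ge\big(1+1/(L\pi)\big)^{-\tau}\ge2^{-\tau}\min\{1,L\pi\}^\tau.
\]
Some encoder thus has $S_{w,\tau}(f)\ge2^{-\tau}\Sigma_n$. Since $\varepsilon$ was arbitrary, (\ref{dir1}) follows.

For (\ref{dir2}), take $\tau=1$. By (\ref{interf}) and Markov's inequality, $\Pr\{\xi_f(x,y)\ge3/4\}\ge\gamma/2$ whenever $L\pi(x|y)\ge6\gamma$. Choose an integer $b$, independent of $n$, such that $\pi\ge6\cdot2^{-bn}$ on its support. Draw $\gamma$ uniformly from $\{2^{-i}:0\le i\le bn\}$. For each $(x,y)$, one of these values lies between $\min\{1,L\pi\}/12$ and $L\pi/6$. Hence
\[
\Pr\{\xi_f(x,y)\ge\tfrac34\}\ge\frac{\min\{1,L\pi(x|y)\}}{24(bn+1)}.
\]
For some encoder, the sum in (\ref{dir2}) is then at least $\Sigma_n/(24(bn+1))$, which proves (\ref{dir2}).
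\end{proof}

\section*{Appendix D - Proof of Lemma \ref{fractional}}
\renewcommand{\theequation}{D.\arabic{equation}}
\setcounter{equation}{0}
\begin{proof}
Let $\Sigma=\sum_jF(\mu_j)$. For $u\in\{1,\dots,J\}^n$, let $\mu_u=\mu_{u_1}\times\dots\times\mu_{u_n}$. Since $F_n$ factorizes on product measures, $\Sigma^n=\sum_uF_n(\mu_u)$. Split each $\mu_u$ according to the joint type of $(u,x)$. By subadditivity, there is a joint type for which
\[
\Sigma^n\le(n+1)^{JK}\sum_uF_n(\mu_u1_{A(u)}),
\]
where $A(u)$ is the set of blocks $x$ that have this joint type with $u$.

Let $N\le J^n$ be the number of sequences $u$ with $A(u)$ nonempty. By permutation symmetry, each block in the union of these sets belongs to the same number $d$ of them, and $F_n(p^n1_{A(u)})$ has the same value $F_0$ for all of them. Also $\mu_u=\gamma p^n$ on $A(u)$, with a constant $\gamma>0$. Since $\sum_u\mu_u=p^n$, we have $d\gamma\le1$. By homogeneity,
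\begin{equation}
\Sigma^n\le(n+1)^{JK}N\gamma^{1-s}F_0\le(n+1)^{JK}J^{ns}(N/d)^{1-s}F_0.
\label{cover}
\end{equation}

Draw $M=\lceil N/(2d)\rceil$ of the $N$ sequences independently and uniformly. Let cell $i$ consist of the blocks that lie in the $i$th drawn set and in no other drawn set. Put all remaining blocks in one more cell. Given the $i$th set, each of its blocks is removed with probability at most $(M-1)d/N\le1/2$. Removing blocks can only decrease the denominators in $F_n$, so the expected contribution of cell $i$ is at least $F_0/2$. Thus
\[
MF_0/2\le C_n(M+1)\le(2M)^s\Theta_\infty^n.
\]
It follows that $(N/d)^{1-s}F_0\le(2M)^{1-s}F_0\le4\Theta_\infty^n$. Substitute this in (\ref{cover}), take $n$th roots and let $n\to\infty$.
\end{proof}

\section*{Appendix E - Proof of Proposition \ref{limits}}
\renewcommand{\theequation}{E.\arabic{equation}}
\setcounter{equation}{0}
In both parts the source is uniform, and the symmetries of the channel act transitively on the inputs. The images of any distribution $q$ on $\cX^n$ under the coordinatewise symmetries have the same value of $F_n$, and their average is uniform. The constant $\Theta_1$ of the $n$-letter source is therefore $\max_qF_n(q)$. Theorem \ref{scalar}, applied to each $n$-letter source, gives
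\begin{equation}
\Theta_\infty=\sup_n\big(\max_qF_n(q)\big)^{1/n}.
\label{reg}
\end{equation}

\begin{proof}[Proof of (a)]
Let $\cX=\cY=\mathbb Z_3$, with $Y=X+1$ with probability $\epsilon$ and $Y=X$ otherwise. We take $\epsilon\ne1/2$ close to $1/2$. With $\psi$ as in Appendix B,
\[
\Phi_{p^{1-s},s}(\pi_q)=3^{s-1}\sum_y\varphi_\epsilon(u_y),\qquad
\varphi_\epsilon(u)=(1-\epsilon)\psi(u)^s+\epsilon\,\psi(-u)^s,
\]
where $u_y=\log\frac{(1-\epsilon)q(y)}{\epsilon\,q(y-1)}$. The three numbers $u_y$ have average $\log\frac{1-\epsilon}\epsilon$, and they are equal when $q$ is uniform.

The function $\varphi_{1/2}$ has its unique maximum on $[-\infty,\infty]$ at $0$, and $\varphi_{1/2}''<0$ on some interval $[-\delta,\delta]$. For $\epsilon$ close enough to $1/2$, a triple with an entry outside this interval gives a smaller sum than the constant triple, and $\varphi_\epsilon$ is concave on the interval. By Jensen's inequality, the uniform $q$ is optimal. Thus $\ThB=F(p)$.

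Let $\omega=e^{2\pi i/3}$ and $\epsilon'=\epsilon^\alpha/(\epsilon^\alpha+(1-\epsilon)^\alpha)$. Put $a=1-\epsilon'+\epsilon'\bar\omega$ and $b=1-\epsilon+\epsilon\bar\omega$. For $\chi(x)=\omega^{x_1+\dots+x_n}$ and $q=3^{-n}(1+\eta\operatorname{Re}\chi)$, we have
\begin{align*}
\frac{F_n(q)}{F(p)^n}&=3^{-n}\sum_y\frac{1+\eta\operatorname{Re}(a^n\chi(y))}{[1+\eta\operatorname{Re}(b^n\chi(y))]^s}\\
&=1+\eta^2\Big[-\frac s2\operatorname{Re}\big((a\bar b)^n\big)+\frac{s(s+1)}4|b|^{2n}\Big]+O(\eta^3).
\end{align*}
Since $\epsilon'\ne\epsilon$, the number $a\bar b$ is not real, so one of its powers has a negative real part. For that $n$ and small $\eta>0$, we get $F_n(q)>\ThB^n$. The claim follows from (\ref{reg}).
\end{proof}

\begin{proof}[Proof of (b)]
Let $\mathsf G$ have a vertex set $\mathcal U$ of size $k$, and write $c=c(\mathsf G)$. Let $B$ be the adjacency matrix plus the identity. On $\mathcal U\times\{1,\dots,N\}$, with $N\ge2$, define
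\[
W_N(u',i'|u,i)=\theta\,1\{(u',i')=(u,i)\}+\frac{1-\theta}{dN}B(u,u'),\qquad\theta=N^{-s/4}.
\]

For a lower bound, let $\mathcal I$ be an independent set in the $n$th strong power, and let $q$ be uniform on $\mathcal I\times\{1,\dots,N\}^n$. For $y$ in this set, the output probability is at most $q(y)(\theta+1/d)^n$, and the numerator in $F_n$ is at least $q(y)\theta^{\alpha n}$. Hence $F_n(q)\ge\theta^{\alpha n}(|\mathcal I|N^n)^s(\theta+1/d)^{-ns}$, and (\ref{reg}) gives
\begin{equation}
\Theta_\infty\ge\theta^\alpha(dNc)^s(1+d\theta)^{-s}.
\label{glow}
\end{equation}

For an upper bound, we use the weighted Caro--Wei inequality. If $B'$ is the adjacency matrix plus the identity of a graph with independence number $\iota$, then $\sum_ug(u)/(B'g)(u)\le\iota$ for every $g\ge0$. Indeed, give each vertex with $g(u)>0$ an independent exponential clock of rate $g(u)$. The vertices that ring before all their neighbors form an independent set, whose expected size is this sum. By H\"older's inequality,
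\begin{equation}
\sum_u\frac{g(u)}{(B'g)(u)^s}\le\Big(\sum_ug(u)\Big)^{1-s}\iota^s.
\label{cw}
\end{equation}

Let $q$ be any input distribution, with marginal $\bar q$ on $\mathcal U^n$. The output probability of $(u',i')$ is at least $\big(\frac{1-\theta}{dN}\big)^n(B^{\otimes n}\bar q)(u')$. Also, for a single letter,
\[
\sum_{i'}W_N(u',i'|u,i)^\alpha\le(\theta+1/N)^\alpha1\{u'=u\}+N^{-s}B(u,u').
\]
For $\mathcal S\subseteq\{1,\dots,n\}$, let $B_{\mathcal S}$ act as $B$ on the coordinates in $\mathcal S$ and as the identity on the others, and put $g_{\mathcal S}=B_{\mathcal S}\bar q$. Expanding the product over the coordinates, we get
\[
F_n(q)\le\Big(\frac{dN}{1-\theta}\Big)^{ns}\sum_{\mathcal S}(\theta+1/N)^{\alpha(n-|\mathcal S|)}N^{-s|\mathcal S|}\sum_u\frac{g_{\mathcal S}(u)}{(B_{\mathcal S^c}g_{\mathcal S})(u)^s}.
\]
The total mass of $g_{\mathcal S}$ is $d^{|\mathcal S|}\le k^{|\mathcal S|}$. The graph of $B_{\mathcal S^c}$ consists of $k^{|\mathcal S|}$ copies of a strong power of $\mathsf G$, and its independence number is at most $k^{|\mathcal S|}c^{n-|\mathcal S|}$. By (\ref{cw}), the inner sum is at most $k^{|\mathcal S|}c^{s(n-|\mathcal S|)}$. The binomial theorem and (\ref{reg}) give
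\begin{equation}
\Theta_\infty\le\Big(\frac{dN}{1-\theta}\Big)^s\big[(\theta+1/N)^\alpha c^s+kN^{-s}\big].
\label{gup}
\end{equation}
As $N\to\infty$, we have $\theta\to0$, $1/N=o(\theta)$ and $N^{-s}=o(\theta^\alpha)$. Both (\ref{glow}) and (\ref{gup}) are therefore asymptotic to $\theta^\alpha(dNc)^s$, which proves the claim.
\end{proof}

\end{document}
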